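# When Does Quasi-Bayesian Clustering Escape Local Optima? A Sharp Mixing Threshold in Gaussian Grouped Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang (2023) proposes to sample a quasi-posterior for latent groups with a Gibbs sampler, and to tune its learning rate $\psi$ for coverage. This paper shows that the two proposals can conflict. I study Gaussian linear panels with a known number $G\ge3$ of groups, finitely many error variances that each occur in every group, and $\log N\ll T\le N^{O(1)}$. Let $\psi^*=1/(2\sigma_{\max}^2)$. If $\psi>\psi^*$, there are starting values from which the sampler stays at a wrong grouping for $e^{cN}$ sweeps, although the quasi-posterior recovers the true partition. For generic slopes this is sharp: up to relabeling, the worst-case mixing time is $e^{\Theta(N)}$ when $\psi>\psi^*$ and at most polynomial when $\psi\le\psi^*$. The polynomial bound holds in every fixed dimension and includes the correctly specified Bayesian posterior. Under heteroskedasticity, the learning rate that gives nominal coverage always lies in the exponential regime.

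Keywords: grouped panels, quasi-Bayes, Gibbs sampler, mixing time, learning rate

JEL: C11, C15, C33, C38

## 1 Introduction

Latent groups are a parsimonious way to describe heterogeneity in panel data (Bonhomme and Manresa, 2015; Su et al., 2016). The criteria used to estimate them have local optima. In a typical one, two fitted groups share one true group, while a third fitted group has to cover two.

Huang (2023) replaces optimization by sampling from a quasi-posterior, built from a loss, a prior and a learning rate $\psi$. His case for the method has three parts:

- The quasi-posterior is consistent at every fixed $\psi$ (his Theorem 4).
- The rate $\psi$ can be calibrated to give nominal coverage (his Section 3.3).
- Random reassignment of units is argued to let the Gibbs sampler leave local optima (his Section 2.2).

This paper determines, in Gaussian linear panels, how far consistency of the quasi-posterior extends to the draws of that sampler from an arbitrary start. The answer depends on the threshold $\psi^*=1/(2\sigma^2_{\max})$, where $\sigma^2_{\max}$ is the largest error variance. Under Assumption 1 below, with at least three groups, I prove three results.

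First, if $\psi>\psi^*$, the sampler can remain a fixed distance from the truth for $e^{cN}$ sweeps. This holds for every configuration of distinct true slopes.

Second, for almost every configuration, neither the threshold nor the order of the exponent can be improved. The sampler mixes within $e^{CN}$ sweeps at every $\psi$, and within $N^C$ sweeps when $\psi\le\psi^*$. Huang's argument about local optima is thus correct exactly up to $\psi^*$. His Dirichlet prior is essential here: under a uniform prior on assignments, mixing is exponentially slow at every learning rate.

Third, nominal coverage requires $\psi=1/(2\bar\sigma^2)$, where $\bar\sigma^2$ is the *average* error variance in the group of interest. This equals $\psi^*$ under homoskedasticity, when the loss is the true likelihood. Under heteroskedasticity it exceeds $\psi^*$. In this model, calibration makes worst-case mixing exponentially slow exactly when there is misspecification to correct.

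Section 2 gives an example, Section 3 defines the sampler, Section 4 states the results and Section 5 discusses their limits. Proofs are in the Appendix.

### 1.1 Related Literature

Three lines of work are closest.

First, slow mixing of the mixture Gibbs sampler of Diebolt and Robert (1994) is an old concern (Celeux et al., 2000). Tosh and Dasgupta (2014) prove lower bounds for the collapsed sampler on particular arrangements of points. On the positive side, Mou et al. (2019) obtain polynomial mixing for a reflected random walk on a symmetric two-component mixture. Wang et al. (2026) allow more components, with known weights and a warm start. Ascolani et al. (2026) derive scaling limits when the target is the prior, and arXiv:2612.29319 studies posterior sampling when the data come from the fitted model. I know of no earlier result that locates a transition in the learning rate between polynomial and exponential mixing. Nor do I know of a polynomial bound from every start for the Gibbs sampler with exactly the true number $G\ge3$ of components in arbitrary fixed dimension.

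Second, the bad configuration used here is that of Jin et al. (2016), who treat fixed equal weights. The uniform-prior part of Theorem 1 is a sampling version of their example. Chen et al. (2024) classify such local optima, and the proof of Lemma 6 contains a classification in the same spirit. Xu et al. (2018) show that estimating the weights can remove spurious optima. The preprint arXiv:2612.34252 proves this for population EM on the line, and describes how a component sheds its weight and relocates. I use the same mechanism for the sample criterion, in any fixed dimension and under misspecified variances. Unlike that preprint, I need well-separated groups.

Third, Rose et al. (1990) found that a cluster becomes locally unstable at a critical temperature. In the present model their criterion involves the average variance. The threshold here involves the largest variance, because a small and distant component can be profitable, in the sense of Lindsay's (1983) directional derivative, before that instability occurs. The inequality $\psi\le\psi^*$ is also the strong central condition of Grünwald and Mehta (2020), imposed on each unit. Lemma 4 extends that condition from the comparison with the truth to comparisons along a path of mixtures.

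## 2 Illustrative example

This section is informal. Let $y_{it}=\beta^0_{\gamma_i^0}+\epsilon_{it}$, with three equally large groups whose means are $0$, $10$ and $13$. In each group, half the units have error variance 1 and half have error variance 3.

Suppose the fitted means are near $(0,0,11.5)$. Dragging a populated group from 0 to 10 is prohibitively costly. The sampler can instead empty one of the first two groups. The mean of an empty group is drawn from the prior, so it soon lands near 10 or 13.

The question is whether emptying a group is itself costly. Start with a single mean at 0, and give a small weight $w$ to a second mean at $v/\sqrt T$. To first order in $w$, the expected log quasi-likelihood of a unit in the first true group changes, on average, by

$$w\Big[\tfrac12e^{\psi(2\psi-1)v^2}+\tfrac12e^{\psi(6\psi-1)v^2}-1\Big].$$

If $\psi\le1/6$ this is never positive. If $\psi>1/6$ it is positive for large $v$, so the redundant group earns a gain of order $N$, which the sampler must give up in order to escape.

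Nominal coverage in this example requires $\psi=1/4$. At $\psi=1/6$, nominal 95% intervals are 22% longer and have limiting coverage 98.4%.

## 3 General methodology

### 3.1 Modeling framework

The data follow

$$y_{it}=x_{it}^\top\beta^0_{\gamma_i^0}+\epsilon_{it},\qquad i\le N,\quad t\le T,$$

with $x_{it}\in\mathbb R^d$ and $\gamma_i^0\in[G]=\{1,\dots,G\}$. True group $k$ is denoted by $\mathcal C_k$ and has $N_k$ members.

The loss and prior are those of Huang (2023, equations (5) and (6)). The weights are $\eta\sim\text{Dirichlet}(\alpha,\dots,\alpha)$ with fixed $\alpha\ge1$, and the labels are independent draws from $\eta$. The slopes $\beta_1,\dots,\beta_G$ are independent with a fixed nondegenerate normal density $\varphi$. If $n_g$ is the number of units with label $g$, the quasi-posterior is

$$\Pi_{NT}(\gamma,d\beta)\propto\exp\Big[-\psi\sum_{i,t}(y_{it}-x_{it}^\top\beta_{\gamma_i})^2\Big]\prod_{g=1}^G\Gamma(n_g+\alpha)\,\varphi(\beta_g)\,d\beta_g. \tag{1}$$

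The *uniform prior* omits the Gamma factors, and may also exclude assignments with an empty group, as in Huang's Example 6. The Dirichlet prior is meant unless stated otherwise.

### 3.2 Implementation details

One *sweep* draws $\gamma_1,\dots,\gamma_N$ in turn from their full conditionals under (1), and then draws $\beta$ given $\gamma$. This is Huang's Algorithm 0, with group sizes updated after each reassignment. Let $P$ be its transition kernel.

Call an event *invariant* if it is unchanged by permutations of the group labels. Define

$$t_{\rm mix}=\min\Big\{m:\ \sup_{\theta}\ \sup_{A\text{ invariant}}|P^m(\theta,A)-\Pi_{NT}(A)|\le\tfrac14\Big\},$$

where $\theta=(\beta,\gamma)$ ranges over all starting values. Label switching therefore plays no part in the results.

## 4 Asymptotic properties

**Assumption 1.**

*A. The dimension $d$, the known number $G\ge2$ and the distinct slopes $\beta_1^0,\dots,\beta_G^0$ are fixed.*

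*B. $x_{it}=\bar x_t+\xi_{it}$, where $\bar x_t$ is nonrandom and the $\xi_{it}$ are i.i.d. $N(0,\Sigma_x)$, with $\Sigma_x$ possibly singular. The matrix $H_T=T^{-1}\sum_t\bar x_t\bar x_t^\top+\Sigma_x$ has a positive definite limit $H$.*

*C. The errors $\epsilon_{it}\sim N(0,\sigma_i^2)$ are independent of each other and of the covariates. The variances lie in a fixed finite set $\mathcal V\subset(0,\infty)$. For each $(k,\sigma^2)\in[G]\times\mathcal V$, the fraction of units with $(\gamma_i^0,\sigma_i^2)=(k,\sigma^2)$ has a positive limit.*

*D. $N\to\infty$, $\log N=o(T)$ and $\log T=O(\log N)$.*

Part B allows intercepts, aggregate regressors and independent normal regressors. With $\Sigma_x=0$ it includes Gaussian location mixtures. The condition $\log N=o(T)$ is implied by Huang's Assumption 4.E.

Let $p_k$ be the limiting share of group $k$ and $\bar\sigma_k^2$ its limiting average variance. Put

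$$\sigma^2_{\max}=\max\mathcal V,\qquad \psi^*=\frac1{2\sigma_{\max}^2},\qquad m_S=\frac{\sum_{k\in S}p_k\beta_k^0}{\sum_{k\in S}p_k}\quad(\emptyset\ne S\subseteq[G]).$$

Write $d_H$ for the Hausdorff distance between the fitted and the true slopes.

### 4.1 Mixing time

**Theorem 1 (Lower bound).** Let Assumption 1 hold with $G\ge3$, and let $\Psi\subset(\psi^*,\infty)$ be a compact interval. There is $c>0$ such that, with probability tending to one, the following hold for all $\psi\in\Psi$.

(i) From some starting value, with probability at least $1-e^{-cN}$, each of the first $e^{cN}$ draws has $d_H\ge c$.

(ii) $t_{\rm mix}\ge e^{cN}$.

Under the uniform prior, the same holds for every compact interval $\Psi\subset(0,\infty)$.

The converse uses one further condition.

**Assumption 2 (No ties).** *For each $k$, the $2^G-1$ distances $\|H^{1/2}(\beta_k^0-m_S)\|$ are distinct.*

For given shares and $H$, this holds for Lebesgue-almost every choice of slopes. Indeed, a tie between $S\ne S'$ means $(m_{S'}-m_S)^\top H(2\beta^0_k-m_S-m_{S'})=0$, and the left side is a nonzero polynomial in the slopes.

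**Theorem 2 (Upper bound).** Let Assumptions 1 and 2 hold and fix $\psi>0$. There is $C$ such that, with probability tending to one, $t_{\rm mix}\le e^{CN}$. If $\psi\le\psi^*$, or if $G=2$, this improves to $t_{\rm mix}\le N^C$.

For $G\ge3$ and slopes without ties, mixing is therefore polynomial if and only if $\psi\le\psi^*$. Above the threshold, $\log t_{\rm mix}$ has exact order $N$, for every $T$ allowed by Assumption 1. With homoskedastic errors, the Bayesian posterior sits at the threshold and mixes in polynomial time.

### 4.2 Learning rate selection

The quasi-posterior itself shows no transition at $\psi^*$. The next result is the counterpart of the usual oracle property (Bonhomme and Manresa, 2015). To fix labels, let $\beta_{(k)}$ be the fitted slope nearest to $\beta_k^0$.

**Theorem 3 (Coverage).** Let Assumption 1 hold and fix $\psi>0$. With probability tending to one, $\Pi_{NT}$ gives the true partition mass at least $1-e^{-cT}$, for some $c>0$. For fixed $\omega\ne0$ and $z>0$, the equal-tailed credible interval for $\omega^\top\beta_{(k)}$ of level $2\Phi(z)-1$ has half-length

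$$(z+o_p(1))\sqrt{\frac{\omega^\top H^{-1}\omega}{2\psi N_kT}},$$

and its coverage of $\omega^\top\beta_k^0$ tends to $2\Phi\big(z/\sqrt{2\psi\bar\sigma_k^2}\big)-1$.

Coverage is nominal only at $\psi_k=1/(2\bar\sigma_k^2)$. This is the rate sought by coverage calibration (Syring and Martin, 2019; Huang, 2023, Algorithm 4).

**Corollary 1.** Let Assumption 1 hold with $G\ge3$ and at least two variances in $\mathcal V$.

(i) The conclusions of Theorem 1 hold at $\psi_k$, and at any data-driven rate that converges to $\psi_k$ in probability.

(ii) At any fixed $\psi$ with $\log t_{\rm mix}=o_p(N)$, the intervals of Theorem 3 are asymptotically at least $\sigma_{\max}/\bar\sigma_k$ times as long as the calibrated ones.

(iii) Let Assumption 2 also hold. From any start, run $N^C$ sweeps at a fixed rate $\psi_0\le\psi^*$, with $C$ large, and then draw $\beta$ given $\gamma$ at rate $\psi_k$. Uniformly over invariant events, the law of the result differs by $o_p(1)$ from the quasi-posterior at $\psi_k$.

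Part (iii) shows that the obstruction comes from using a single learning rate for both exploration and inference.

## 5 Discussion

In Gaussian grouped panels, coverage is governed by the average error variance, while escape from local optima is governed by the largest. This supports a burn-in at a lower learning rate than the one used to report intervals.

The results have limits. The lower bound concerns the worst start, and does not say that a well-initialized chain fails. The exponent in the polynomial bound depends on the model, and I have not optimized it. The upper bounds use Gaussian data and Assumption 2, and I make no claim without them. Fixed $T$, unknown $G$ and convergence of the bootstrap calibration itself are not treated.

## A Proofs

Assumption 1 holds throughout, and $N$ is large. Statements about the data hold with probability tending to one. The positive constants $c,C$ may change between lines and do not depend on $N$ or $T$. Write $L=\log N$ and $\Pi=\Pi_{NT}$. A linear reparametrization makes $H=I_d$.

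Define

$$s_i=T^{-1/2}\sum_tx_{it}\epsilon_{it},\qquad H_i=T^{-1}\sum_tx_{it}x_{it}^\top,\qquad Z_i=\big(s_i,\sqrt T(H_i-H_T)\big).$$

Up to an additive constant, the exponent in (1) is $\sum_i\ell_i(\beta_{\gamma_i})$, where

$$\ell_i(\beta_k^0+v)=2\psi\sqrt T\,s_i^\top v-\psi T\,v^\top H_iv,\qquad i\in\mathcal C_k .$$

The vector $Z_i$ is a quadratic function of a standard normal vector $W_i\in\mathbb R^{T(d+1)}$. Differentiation and a chi-squared tail bound give

$$\|DZ_i(W)\|\le C(1+\|W\|/\sqrt T),\qquad \mathbb P(\|W_i\|>C\sqrt T)\le e^{-T}. \tag{2}$$

I use two facts about a standard normal vector $W$ of any dimension.

- If $\mathbb P(W\in A)\ge\Phi(x)$, then $W$ lies within distance 1 of $A$ with probability at least $\Phi(x+1)$ (Borell, 1975).
- For bounded smooth $f$, $\mathbb E|f(W)-\mathbb Ef(W)|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f(W)\|$ (Pisier, 1986).

### A.1 List of lemmas

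**Lemma 1 (Data).** (a) $\max_i\|Z_i\|\le C\sqrt L$. (b) For each unit $i$, at least $L^2$ units $j$ of the same true group satisfy $\|Z_j-Z_i\|\le C$.

Since $L=o(T)$, part (a) has the following consequences. Uniformly over $i\in\mathcal C_k$ and $b$ in a bounded set,

$$\begin{gathered}\ell_i(b)=-\psi T\big(\|b-\beta_k^0\|^2+o(1)\big),\qquad \nabla\ell_i(b)=-2\psi T\big(b-\beta_k^0+o(1)\big),\\ \nabla^2\ell_i=-2\psi T\big(I_d+o(1)\big).\end{gathered} \tag{3}$$

For all $b\in\mathbb R^d$,

$$\ell_i(b)\le CL-\tfrac12\psi T\|b-\beta_k^0\|^2. \tag{4}$$

Uniformly over weights $r_i\ge0$ that are not all zero,

$$\arg\max_b\sum_ir_i\ell_i(b)=\frac{\sum_ir_i\beta^0_{\gamma_i^0}}{\sum_ir_i}+o(1). \tag{5}$$

Hence, given $\gamma$, the slope of a nonempty group $g$ is normal with covariance at most $CI_d/(n_gT)$. Its mean is within $o(1)$ of the average true slope of its members. The slope of an empty group has density $\varphi$.

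For a set $I$ of units put $Q(I)=\max_b\sum_{i\in I}\ell_i(b)$, with $Q(\emptyset)=0$. Integrating over a ball of radius $(NT)^{-1/2}$ around the maximizer gives the lower bound in

$$N^{-C}e^{Q(I)}\le\int e^{\sum_{i\in I}\ell_i(b)}\varphi(b)\,db\le e^{Q(I)}. \tag{6}$$

Next, fix *targets* $\bar\beta_1,\dots,\bar\beta_G\in\mathbb R^d$. Label $g$ is *proper* for a unit if $\bar\beta_g$ is a nearest target to its true slope. Let $j(\gamma)$ count the improper labels in $\gamma$, and let $\gamma^\circ$ replace each by the smallest proper one. Put

$$\mathcal R=\{\gamma:j(\gamma)=0\},\qquad\mathcal T=\{\beta:\max_g\|\beta_g-\bar\beta_g\|\le\delta\}.$$

In Lemmas 2 and 3, the uniform prior allows empty groups.

**Lemma 2 (Localization).** Under either prior, for small fixed $\delta>0$, uniformly over $\psi$ in a compact subset of $(0,\infty)$:

(a) $\Pi(\max_k\min_g\|\beta_g-\beta_k^0\|\ge\delta)\le e^{-cNT}$.

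(b) $\Pi(\beta\in\mathcal T,\ j(\gamma)=j,\ \gamma^\circ\in\mathcal A)\le e^{-cTj}\,\Pi(\gamma\in\mathcal A)$ for all $j\ge0$ and $\mathcal A\subseteq\mathcal R$.

For $G\ge3$, number the true groups so that $\beta_2^0,\beta_3^0$ are a closest pair, and take the targets

$$\bar\beta_1=\bar\beta_2=\beta_1^0,\qquad\bar\beta_3=m_{\{2,3\}},\qquad\bar\beta_g=\beta_g^0\quad(g\ge4). \tag{7}$$

Both $\beta^0_2$ and $\beta_3^0$ are strictly closer to $\bar\beta_3$ than to any other true slope. The proper labels are therefore 1 and 2 for $\mathcal C_1$, label 3 for $\mathcal C_2\cup\mathcal C_3$, and label $k$ for $\mathcal C_k$ with $k\ge4$.

**Lemma 3 (Splitting).** Take the targets (7), and let $\mathcal R_\varepsilon=\{\gamma\in\mathcal R:\min(n_1,n_2)\le\varepsilon N\}$. In both cases of Theorem 1, for small fixed $\varepsilon>0$, we have $\Pi(\mathcal R_\varepsilon)\le e^{-cN}\Pi(\mathcal R)$ for all $\psi\in\Psi$.

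**Lemma 4 (Contraction).** Let $z\sim N(0,\tau I_n)$ with $\tau\le1$. For finitely many $b_g\in\mathbb R^n$ and $w_g>0$, put

$$f_\lambda(z)=\sum_gw_g\exp\big(\lambda b_g^\top z-\lambda^2\|b_g\|^2/2\big).$$

Then $\mathbb E[f_1(z)/f_\lambda(z)]\le1$ for all $\lambda\in[0,1]$.

For the remaining lemmas, restore the Dirichlet weights and write $\vartheta=(\beta,\eta)$. Fix a closed ball $B$ that contains the unit ball around each true slope and satisfies $\Pi(\beta\in B^G\mid\gamma)\ge3/4$ for every $\gamma$. Let $\bar\Theta$ be the product of $B^G$ and the simplex, and let $\Theta=\{\vartheta\in\bar\Theta:\min_g\eta_g\ge N^{-2}\}$. Define

$$F(\vartheta)=\sum_i\log\sum_g\eta_ge^{\ell_i(\beta_g)},\qquad r_{ig}=\frac{\eta_ge^{\ell_i(\beta_g)}}{\sum_l\eta_le^{\ell_i(\beta_l)}},$$

$$r_{ig}(u)=\frac{r_{ig}e^u}{1-r_{ig}+r_{ig}e^u},\qquad M_{gk}(u)=\sum_{i\in\mathcal C_k}r_{ig}(u).$$

Let $\bar M_{gk}(u)$ be the expectation of $M_{gk}(u)$ over the data at fixed $\vartheta$. Let $\hat\vartheta$ consist of the least squares slopes $\hat\beta_k$ and the shares $N_k/N$ of the true groups.

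**Lemma 5 (Uniform estimates).** For all $\vartheta\in\Theta$, all $g,k$ and all $u\in[0,T]$:

(a) $\min\{\bar M_{gk}(u),N_k-\bar M_{gk}(u)\}\le C\sqrt T\,\bar M_{gk}'(u)+1$.

(b) $|M_{gk}(u)-\bar M_{gk}(u)|\le C\big(\sqrt{LM_{gk}(u)}+L\big)$.

(c) For all nonempty $J\subseteq[G]$ and $\lambda\in[0,1]$,

$$\sum_{i\in\mathcal C_k}\log\frac{\sum_{g\in J}\eta_ge^{\ell_i(\beta_g)}}{\sum_{g\in J}\eta_ge^{\ell_i(\beta_k^0+\lambda(\beta_g-\beta_k^0))}}\le D,$$

where $D=CL$ if $\psi\le\psi^*$, and $D=CN$ otherwise.

**Lemma 6 (Landscape).** Under Assumption 2, every $\vartheta\in\bar\Theta$ is joined to a relabeling of $\hat\vartheta$ by a connected subset of $\bar\Theta$ on which $F\ge F(\vartheta)-K-1$. Here $K=CL$ if $\psi\le\psi^*$ or $G=2$, and $K=CN$ otherwise.

**Lemma 7 (Poincaré inequality).** Under Assumption 2, every function $h(\gamma)$ that is invariant under relabeling satisfies

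$$\operatorname{Var}_\Pi(h)\le N^Ce^K\,\mathbb E_\Pi\operatorname{Var}(h\mid\vartheta).$$

**Remark 1.** The last step in the proof of Lemma 4 is a weighted form of the bound of spread by magnitude (Willerton, 2012). Bounding a spectral gap by a barrier height, as in Lemma 7, follows the idea of Holley et al. (1989). The telescoping argument in the proof of Theorem 2 is a known way to handle systematic scans; see Gaitonde and Mossel (2024).

### A.2 Proofs of main results

*Proof.* (of Theorem 1) Take the targets (7). Choose $\delta$ so small that Lemma 2 applies and that, on $\mathcal T$, every fitted slope is at least $\delta$ from $\beta_2^0$. Take $\varepsilon<\min_kp_k/2$ as in Lemma 3.

Call $\gamma$ *good* if $j(\gamma)\le\varepsilon'N$ and $\gamma^\circ\notin\mathcal R_\varepsilon$, and *bad* otherwise. If $\varepsilon'$ is a small enough multiple of $\varepsilon\delta$, each group of a good assignment has at least $\varepsilon N/2$ members. Their average true slope is within $\delta/2$ of the group's target. Hence

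$$\Pi(\beta\notin\mathcal T\mid\gamma)\le e^{-cNT}\quad\text{for good }\gamma. \tag{8}$$

All of $\mathcal R\setminus\mathcal R_\varepsilon$ is good, so Lemma 3 and (8) give $\Pi(\mathcal T,\text{good})\ge\Pi(\mathcal R)/2$. Summing Lemma 2(b) over $j$ then gives

$$\Pi(\mathcal T,\text{bad})\le2e^{-c\varepsilon'NT}\Pi(\mathcal R)+2\Pi(\mathcal R_\varepsilon)\le e^{-cN}\Pi(\mathcal T,\text{good}). \tag{9}$$

If the uniform prior excludes empty groups, only bad assignments are removed, so (8) and (9) persist.

In the stationary chain, the old slopes and the new labels $(\beta^{(0)},\gamma^{(1)})$ have joint law $\Pi$. By (8) and (9), for some $c_1>0$,

$$\mathbb P\big(\beta^{(0)}\in\mathcal T,\ \beta^{(1)}\notin\mathcal T\big)\le e^{-2c_1N}\,\Pi(\mathcal T).$$

By a union bound, the chain started from $\Pi(\cdot\mid\mathcal T)$ leaves $\mathcal T$ within $e^{c_1N}$ sweeps with probability at most $e^{-c_1N}$. The same bound holds for some deterministic start, which proves (i).

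The invariant event $\{\min_g\|\beta_g-\beta_2^0\|\ge\delta\}$ contains $\mathcal T$. It has vanishing mass by Lemma 2(a), whose proof is unaffected by excluding empty groups. This proves (ii). ■

*Proof.* (of Theorem 2) In $L^2(\Pi)$, let $P_0$ be conditional expectation given $\gamma$, and $P_i$ conditional expectation given $(\beta,\gamma_{-i})$. These are orthogonal projections, and $P=P_1\cdots P_NP_0$.

Let $f$ be invariant with mean zero. Put $h=f_{N+1}=P_0f$ and $f_i=P_if_{i+1}$, so that $f_1=Pf$. By Pythagoras,

$$\|h\|^2-\|Pf\|^2=\sum_{i=1}^N\|f_{i+1}-f_i\|^2.$$

Since $f_i$ lies in the range of $P_i$, Cauchy–Schwarz gives

$$\|h-P_ih\|^2\le\|h-f_i\|^2\le N\big(\|h\|^2-\|Pf\|^2\big).$$

The labels are independent given $\vartheta$. By the Efron–Stein inequality,

$$\mathbb E_\Pi\operatorname{Var}(h\mid\vartheta)\le\sum_i\mathbb E_\Pi\operatorname{Var}(h\mid\vartheta,\gamma_{-i})\le\sum_i\|h-P_ih\|^2\le N^2\big(\|h\|^2-\|Pf\|^2\big).$$

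Lemma 7 and $\|h\|\le\|f\|$ now give $\|Pf\|^2\le(1-N^{-C}e^{-K})\|f\|^2$. The function $Pf$ is again invariant with mean zero, so this can be iterated.

After one sweep from any start, the law of the chain has density at most $1/\min_\gamma\Pi(\gamma)$ with respect to $\Pi$. By (3) and (4), this is at most $e^{CNT}$. Thus, for invariant $A$,

$$|P^{m+1}(\theta,A)-\Pi(A)|\le e^{CNT}(1-N^{-C}e^{-K})^{m/2}.$$

Since $T\le N^C$, we obtain $t_{\rm mix}\le N^Ce^K$, with $K$ as in Lemma 6. ■

*Proof.* (of Theorem 3) Take the targets $\bar\beta_g=\beta_g^0$, so that $\mathcal R=\{\gamma^0\}$. By Lemma 2(a), $\beta$ lies in a relabeling of $\mathcal T$ outside a set of mass $e^{-cNT}$. Summing Lemma 2(b) over $j\ge1$ and over relabelings proves the first claim.

Given $\gamma=\gamma^0$, the slope $\beta_k$ is normal with mean $\hat\beta_k+O(1/(NT))$ and covariance $(I_d+o(1))/(2\psi N_kT)$. The law of $\beta_{(k)}$ is within $o(1)$ of this law in total variation. The interval therefore has endpoints

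$$\omega^\top\hat\beta_k\pm(z+o_p(1))\|\omega\|/\sqrt{2\psi N_kT}.$$

Given the covariates, $\hat\beta_k-\beta_k^0$ is centered normal with covariance

$$\frac1T\Big(\sum_{\mathcal C_k}H_i\Big)^{-1}\Big(\sum_{\mathcal C_k}\sigma_i^2H_i\Big)\Big(\sum_{\mathcal C_k}H_i\Big)^{-1}=\frac{\bar\sigma_k^2\,(I_d+o_p(1))}{N_kT}.$$

The coverage formula follows. ■

*Proof.* (of Corollary 1) Assumption 1.C gives $\bar\sigma_k^2<\sigma_{\max}^2$, so $\psi_k>\psi^*$. For (i), apply Theorem 1 on a neighborhood of $\psi_k$. For (ii), Theorem 1 forces $\psi\le\psi^*$, and interval length is asymptotically proportional to $\psi^{-1/2}$.

For (iii), $Nt_{\rm mix}$ sweeps bring the chain within $2^{-N}$ of its target on invariant events, and $Nt_{\rm mix}\le N^C$ by Theorem 2. By Theorem 3, the quasi-posteriors at both rates concentrate on the true partition. The last step draws from the exact conditional law at $\psi_k$. ■

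### A.3 Proofs of technical lemmas

#### A.3.1 Proof of Lemma 1

(a) Each coordinate of $\sqrt TZ_i$ is a centered normal variable of variance $O(T)$ plus a sum of $T$ i.i.d. centered subexponential variables. Apply Bernstein's inequality and a union bound, using $L=o(T)$.

(b) Fix a true group and a variance. At least $cN$ units have this type, and their $Z_i$ are i.i.d. Cover the ball in (a) by at most $L^{C_0}$ unit cubes. Put $q=N^{-1}L^{-C_0-1}=\Phi(-x)$, so that $x\ge\sqrt L$. The expected number of units in cubes of probability below $2q$ is at most $2/L$, so these cubes may be assumed empty.

For any other cube $A$, the set $\{W:Z_i(W)\in A,\ \|W\|\le C\sqrt T\}$ has probability at least $q$ by (2). Its 1-neighborhood has probability at least

$$\Phi(1-x)\ge e^{x-1/2}\Phi(-x)\ge L^3/N.$$

By (2), $Z_i$ maps this neighborhood to within distance $C$ of $A$. By Chernoff's bound, at least $L^2$ units fall there, except with probability $e^{-cL^3}$. Take a union bound over cubes and types. ■

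#### A.3.2 Proof of Lemma 2

(a) There are $G^N$ assignments, and the product of Gamma factors lies between $c$ and $e^{CNL}$. By (4), the unnormalized mass of the event is at most $e^{CNL-cNT}$. By (6) and $Q(\mathcal C_k)\ge0$, the unnormalized mass of $\gamma^0$ is at least $N^{-C}$. Now use $L=o(T)$.

(b) For small $\delta$ and $\beta\in\mathcal T$, replacing an improper label by a proper one raises the exponent by at least $cT$, by (3). It changes the product of Gamma factors by a factor of at most $N+\alpha$. Each element of $\mathcal R$ equals $\gamma^\circ$ for at most $(NG)^j$ assignments with $j(\gamma)=j$. Finally, $NG(N+\alpha)e^{-cT}\le e^{-cT/2}$. ■

#### A.3.3 Proof of Lemma 3

An element of $\mathcal R$ is determined by the set $I\subseteq\mathcal C_1$ of units with label 2. By (6), up to a common constant and factors $N^{\pm C}$, its mass under the Dirichlet prior is

$$\binom{N_1}{|I|}^{-1}\exp\big[Q(I)+Q(\mathcal C_1\setminus I)\big]. \tag{10}$$

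Under the uniform prior, the binomial coefficient is absent. For nonempty $I\subseteq\mathcal C_1$,

$$0\le Q(I)=\psi\Big(\sum_Is_i\Big)^\top\Big(\sum_IH_i\Big)^{-1}\Big(\sum_Is_i\Big)\le\frac{2\psi}{|I|}\Big\|\sum_Is_i\Big\|^2.$$

**Unbalanced splits.** Chebyshev's inequality gives $\sum_{\mathcal C_1}\|s_i\|^4\le CN$ and $\|\sum_{\mathcal C_1}s_i\|=o(N)$. If $|I|\le\varepsilon N$, Cauchy–Schwarz gives $\sum_I\|s_i\|^2\le C\sqrt\varepsilon N$. Hence

$$Q(I)+Q(\mathcal C_1\setminus I)\le C\sqrt\varepsilon N.$$

The sum of (10) over $\mathcal R_\varepsilon$ is therefore at most $(N+1)e^{C\sqrt\varepsilon N}$.

Under the uniform prior, the corresponding sum is at most $2(e/\varepsilon)^{\varepsilon N}e^{C\sqrt\varepsilon N}$, while the sum over $\mathcal R$ is at least $2^{N_1}$. This settles that case.

**All splits.** It remains to show that the sum of (10) over $\mathcal R$ is at least $e^{cN}$, with $c$ independent of $\varepsilon$. Since $Q$ increases with $\psi$, it suffices to take $\psi=\min\Psi>\psi^*$.

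Put $Y_i=\exp\ell_i(\beta_1^0+v/\sqrt T)$ for $v\in\mathbb R^d$. For $w\in(0,1/2]$ we have $\binom{N_1}{n}^{-1}\ge w^n(1-w)^{N_1-n}$ and $e^{Q(I)}\ge\prod_IY_i$. The sum is thus at least $\prod_{\mathcal C_1}(1-w+wY_i)$.

Given the covariates, $s_i\sim N(0,\sigma_i^2H_i)$, so

$$\mathbb E[Y_i\mid x]=\exp\big[\psi(2\psi\sigma_i^2-1)\,v^\top H_iv\big].$$

A positive fraction of $\mathcal C_1$ has $2\psi\sigma_i^2=\psi/\psi^*>1$, and $H_i=I_d+o(1)$. Fix $v$ so large that these conditional means average at least 2. The $Y_i$ have bounded conditional fourth moments. Chebyshev's inequality and the bound $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ give

$$\sum_{\mathcal C_1}\log\big(1+w(Y_i-1)\big)\ge N_1(w/2-Cw^2).$$

Fix a small $w$, and then a small $\varepsilon$. ■

#### A.3.4 Proof of Lemma 4

Let $r_g(z)$ be the share of the $g$th term in $f_\lambda(z)$. Then

$$\frac{f_1(z)}{f_\lambda(z)}=\sum_gr_g(z)\exp\Big[(1-\lambda)b_g^\top z-\tfrac{1-\lambda^2}2\|b_g\|^2\Big].$$

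Apply the identity $\mathbb E[r_g(z)e^{a^\top z}]=e^{\tau\|a\|^2/2}\,\mathbb E\,r_g(z+\tau a)$ with $a=(1-\lambda)b_g$. With $\Lambda_{gl}=\exp[\tau\lambda(1-\lambda)b_g^\top b_l]$, we have

$$r_g(z+\tau a)=\Lambda_{gg}\,q_g(z),\qquad q_g=\frac{r_g}{(\Lambda r)_g}.$$

Collecting the exponents gives

$$\mathbb E\frac{f_1}{f_\lambda}=\sum_g\exp\Big[-\tfrac12(1-\tau)(1-\lambda^2)\|b_g\|^2\Big]\,\mathbb Eq_g\le\mathbb E\sum_gq_g.$$

By the exponential series and the Schur product theorem, $\Lambda-\mathbf 1\mathbf 1^\top$ is positive semidefinite. Using $2xy\le x^2+y^2$ and the symmetry of $\Lambda$,

$$\Big(\sum_gq_g\Big)^2\le\sum_{g,l}\frac{\Lambda_{gl}r_gr_l}{(\Lambda r)_g(\Lambda r)_l}\le\sum_{g,l}\frac{\Lambda_{gl}r_gr_l}{(\Lambda r)_g^2}=\sum_gq_g.$$

Thus $\sum_gq_g\le1$ for every $z$. ■

#### A.3.5 Proof of Lemma 5

(a) For $b\in B$, $\ell_i(b)$ is affine in $Z_i$ with slope $O(\sqrt T)$. The log-odds of $r_{ig}$ is therefore a $C\sqrt T$-Lipschitz function of $Z_i$, and it is the same function for all $i\in\mathcal C_k$.

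Write $r=r_{ig}(u)$ and $q_i(u)=\mathbb Er$, so that $q_i'=\mathbb E[r(1-r)]$. By Pisier's inequality and (2),

$$q_i(1-q_i)=q_i'+\operatorname{Var}(r)\le q_i'+\mathbb E|r-q_i|\le C\sqrt T\,q_i'+e^{-cT}. \tag{11}$$

The covariates have the same law for all units, and given them $s_i\sim N(0,\sigma_i^2H_i)$. The laws of $Z_i$ and $Z_j$ are therefore within $1-c_0$ in total variation, for some $c_0>0$ depending on $\mathcal V$ and $d$. So either all $q_i$ in $\mathcal C_k$ are at most $1-c_0/2$, or all are at least $c_0/2$. In both cases

$$\sum_{\mathcal C_k}q_i(1-q_i)\ge\tfrac{c_0}2\min\{\bar M_{gk},N_k-\bar M_{gk}\}.$$

Sum (11) and use $Ne^{-cT}\to0$.

(b) By Lemma 1(a) and $\mathbb E\|Z_i\|\le C$, both $M_{gk}$ and $\bar M_{gk}$ are $N^C$-Lipschitz in $(\vartheta,u)\in\Theta\times[0,T]$. It suffices to treat a net of $N^C$ points. There, Bernstein's inequality and a union bound give $|M_{gk}-\bar M_{gk}|\le C(\sqrt{L\bar M_{gk}}+L)$. This implies $\bar M_{gk}\le2M_{gk}+CL$, and the claim follows.

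(c) Let $\psi\le\psi^*$ and condition on the $T\times d$ covariate matrices $X_i$. Apply Lemma 4 with

$$z=\sqrt{2\psi}\,\epsilon_i,\qquad b_g=\sqrt{2\psi}\,X_i(\beta_g-\beta_k^0),\qquad\tau=2\psi\sigma_i^2\le1.$$

Each ratio in (c) then has mean at most 1. By independence and Markov's inequality, the sum of logarithms exceeds $y$ with probability at most $e^{-y}$. The sum is $N^C$-Lipschitz in $(\vartheta,\lambda)$, so a net gives the uniform bound $CL$.

For general $\psi$, concavity and $\ell_i(\beta_k^0)=0$ give $\ell_i(\beta_k^0+\lambda v)\ge\lambda\ell_i(\beta_k^0+v)$. Each summand is therefore at most $\max_b\ell_i(b)\le2\psi\|s_i\|^2$. These bounds sum to at most $CN$. ■

#### A.3.6 Proof of Lemma 6

Let $\Delta>0$ be the smallest gap between two of the distances in Assumption 2 with the same $k$. Any two of the points $m_S$ are then at least $\Delta$ apart. Put $\delta=\min(\Delta,1)/10$.

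Let $U(\vartheta)$ be the connected component of $\{F\ge F(\vartheta)-K\}$ in $\bar\Theta$ that contains $\vartheta$. Call $\vartheta$ a *peak* if it maximizes $F$ on $U(\vartheta)$. Any maximizer $\vartheta^*$ of $F$ on the compact set $U(\vartheta)$ is a peak, because $U(\vartheta^*)\subseteq U(\vartheta)$.

Since $F$ is $N^C$-Lipschitz on the convex set $\Theta$, it suffices to show that every peak is within $e^{-cT}$ of a relabeling of $\hat\vartheta$. Fix a peak $\vartheta$ and write $U=U(\vartheta)$. The required size of $K$ is determined in Steps 3 and 5.

**Step 1: no point of $U$ has a zero weight or two equal slopes.** Weight can be moved between equal slopes without changing $F$, so it suffices to exclude $\vartheta'\in U$ with $\eta'_g=0$. Some $\beta_k^0$ is at least $\Delta/2$ from each of the other $G-1$ slopes. Move $\beta_g'$ to $\beta_k^0$, which leaves $F$ unchanged. Then give it weight $1/2$ and halve the other weights.

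No term of $F$ falls by more than $\log2$, and by (3) each term with $i\in\mathcal C_k$ rises by at least $cT$. So $F$ rises by at least $cNT>K$. As $F$ is concave in $\eta$, the segment between the two weight vectors stays in $U$. This contradicts the definition of a peak.

**Step 2: first-order conditions.** Put $\nu_{gk}=\sum_{i\in\mathcal C_k}r_{ig}$ and $\nu_g=\sum_k\nu_{gk}$. By Jensen's inequality,

$$F(\vartheta')-F(\vartheta)\ge\sum_{i,g}r_{ig}\big[\log(\eta_g'/\eta_g)+\ell_i(\beta_g')-\ell_i(\beta_g)\big].$$

The right side is concave in $\vartheta'$ and vanishes at $\vartheta$. A peak is a local maximum of $F$, so it maximizes the right side on $\bar\Theta$. By (5), the constraint $\beta_g'\in B$ does not bind. Hence

$$\eta_g=\frac{\nu_g}N,\qquad\sum_ir_{ig}\nabla\ell_i(\beta_g)=0,\qquad\beta_g=\sum_k\frac{\nu_{gk}}{\nu_g}\beta_k^0+o(1). \tag{12}$$

Moreover $\nu_g>1/2$. Otherwise, setting $\eta_g$ to zero and renormalizing would change $F$ by at least $\sum_i\log(1-r_{ig})\ge-2\nu_g\ge-1$. By concavity in $\eta$ the new point would lie in $U$, contrary to Step 1. In particular $\vartheta\in\Theta$.

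**Step 3: a slope far from all true slopes is close to a pooled mean.** Call $g$ *loose* if $\|\beta_g-\beta_k^0\|\ge\delta$ for all $k$. Fix a loose $g$ and any $k$, and write $\nu=\nu_g$ and $M=M_{gk}$.

For $0<u=O(\sqrt T)$, move $\beta_g$ toward $\beta_k^0$ by the distance $4u/(\psi T\delta)$, which is below $\delta/2$. Let $a_i$ be the resulting change in $\ell_i(\beta_g)$. By (3) and (12), with $C_1=32/(\psi\delta^2)$,

$$a_i\ge2u\quad(i\in\mathcal C_k),\qquad\sum_ir_{ig}a_i\ge-C_1\nu u^2/T.$$

The change in $F$ is

$$\sum_i\log(1-r_{ig}+r_{ig}e^{a_i})=\sum_ir_{ig}a_i+\sum_i\int_0^{a_i}\big(r_{ig}(y)-r_{ig}\big)\,dy.$$

Every integral is nonnegative, whatever the sign of $a_i$. Those with $i\in\mathcal C_k$ sum to at least $u[M(u)-M(0)]$. If $C_1\nu u^2/T\le K$, the whole move stays in $U$, so the change in $F$ cannot be positive. Therefore

$$M(u)-M(0)\le C_1\nu u/T\qquad\text{whenever }C_1\nu u^2/T\le K. \tag{13}$$

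Let $A\ge1$ be a constant to be chosen below. Suppose first that $\nu<AL$, and choose $k$ with $\nu_{gk}\ge\nu/G$. If $r_{ig}\le1/10$ throughout $\mathcal C_k$, then $M(\log9)\ge5M(0)$, which contradicts (13). So some $i\in\mathcal C_k$ has $r_{ig}>1/10$.

The log-odds of $r_{ig}$ is $C\sqrt T$-Lipschitz in $Z_i$. By Lemma 1(b), at least $L^2$ units of $\mathcal C_k$ have log-odds at least $-C_2\sqrt T$, for a constant $C_2\ge1$. Thus $M(C_2\sqrt T)\ge L^2/2$. Require $K\ge C_1C_2^2AL$. Then (13) gives $M(C_2\sqrt T)\le2\nu<2AL$, a contradiction. Hence $\nu\ge AL$.

Now take any $k$, and let $u=\sqrt{ALT/\nu}\le\sqrt T$. By (13),

$$M(u)-M(0)\le C_1\sqrt{AL\nu/T}\le\sqrt{L\nu}.$$

So $M\le2\nu$ on $[0,u]$, and Lemma 5(b) gives $|\bar M_{gk}-\nu_{gk}|\le C\sqrt{L\nu}$ there. By the mean value theorem, $\bar M'_{gk}\le C\nu/\sqrt{AT}$ at some point of $[0,u]$. Lemma 5(a) at that point yields

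$$\min\{\nu_{gk},N_k-\nu_{gk}\}\le C\nu/\sqrt A, \tag{14}$$

where $C$ does not depend on $A$.

Let $S_g=\{k:\nu_{gk}>N_k/2\}$. For large fixed $A$, (12) and (14) show that $S_g$ is nonempty and $\|\beta_g-m_{S_g}\|<\delta$. By their definition, the sets $S_g$ of different loose slopes are disjoint.

**Step 4: the fitted slopes define a partition.** If $g$ is not loose, put $S_g=\{k\}$, where $\|\beta_g-\beta_k^0\|<\delta$. Every $\beta_g$ is now within $\delta$ of its *site* $m_{S_g}$.

By Assumption 2, each $\beta_k^0$ has a unique nearest occupied site, with margin at least $\Delta$. Say that this site *serves* $k$. By (3) and $\min_l\eta_l>1/(2N)$,

$$r_{ig}\le e^{-cT}\quad\text{if }i\in\mathcal C_k\text{ and the site of }g\text{ does not serve }k. \tag{15}$$

Since $\nu_g>1/2$, every occupied site $m_S$ serves a nonempty set $S'$ of true groups. Average the last equation of (12) over the slopes at this site, with weights $\nu_g$. By (15) the result is $m_{S'}+o(1)$. It is also within $\delta$ of $m_S$, so $S'=S$. The distinct sets among $S_1,\dots,S_G$ therefore partition $[G]$.

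**Step 5: no site is occupied twice.** Suppose that the set $J$ of slopes at some site has at least two elements. Loose slopes have disjoint sets $S_g$, so not all members of $J$ are loose, and the site is some $\beta_k^0$. If $G=2$, this already contradicts Step 4.

If $G\ge3$, replace $\beta_g$ by $\beta_k^0+\lambda(\beta_g-\beta_k^0)$ for all $g\in J$, and lower $\lambda$ from 1 to 0. For $i\notin\mathcal C_k$, the $i$th term of $F$ falls by at most $-\log(1-\sum_Jr_{ig})$. For $i\in\mathcal C_k$, it falls by at most $-\log\sum_Jr_{ig}$ plus the corresponding summand in Lemma 5(c). By (15), $F$ falls by at most $D+1$ along the path. Require $K\ge D+1$. The path then lies in $U$ and ends with two equal slopes, contrary to Step 1.

There are thus $G$ occupied sites, so each $S_g$ is a singleton. After relabeling, (15) gives $|r_{ig}-\mathbf 1\{\gamma_i^0=g\}|\le Ge^{-cT}$. The first two equations of (12) then give $\|\vartheta-\hat\vartheta\|\le e^{-c'T}$. ■

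#### A.3.7 Proof of Lemma 7

The joint density of $(\gamma,\vartheta)$ and the marginal density of $\vartheta$ are

$$\pi(\gamma,\vartheta)\propto\prod_i\eta_{\gamma_i}e^{\ell_i(\beta_{\gamma_i})}\prod_g\eta_g^{\alpha-1}\varphi(\beta_g),\qquad\pi(\vartheta)\propto e^{F(\vartheta)}\prod_g\eta_g^{\alpha-1}\varphi(\beta_g).$$

Let $\bar h(\vartheta)$ and $V(\vartheta)$ be the conditional mean and variance of $h$, and put $\mathcal E=\mathbb E_\Pi V$.

**Local bounds.** For every $\gamma$, $\log\pi(\gamma,\cdot)$ is $N^C$-Lipschitz on $\Theta$. Choose $\rho=N^{-C}$ so that $\pi(\gamma,\vartheta)\le e\,\pi(\gamma,\vartheta')$ whenever $\vartheta,\vartheta'\in\Theta$ are within $\rho$. For such pairs,

$$\big(\bar h(\vartheta')-\bar h(\vartheta)\big)^2\le\mathbb E\big[(h-\bar h(\vartheta))^2\mid\vartheta'\big]\le e^2V(\vartheta). \tag{16}$$

Also, $\pi(\vartheta)V(\vartheta)=\min_a\sum_\gamma\pi(\gamma,\vartheta)(h-a)^2\le e\,\pi(\vartheta')V(\vartheta')$. By convexity, the points of $\Theta$ within $\rho$ of $\vartheta$ have volume at least $N^{-C}$. Averaging over them gives

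$$\pi(\vartheta)V(\vartheta)\le N^C\mathcal E\qquad\text{for all }\vartheta\in\Theta. \tag{17}$$

**Chaining.** The map $\eta\mapsto(1-GN^{-2})\eta+N^{-2}\mathbf 1$ sends $\bar\Theta$ into $\Theta$. Along the segment from a point to its image, $F$ falls by at most 1.

For $\vartheta\in\Theta$, take the image of the connected set from Lemma 6, and add the segments at $\vartheta$ and at the relabeling of $\hat\vartheta$. The result is a connected subset of $\Theta$ containing both points. The prior density varies by a factor of at most $N^C$ on $\Theta$, so $\pi\ge N^{-C}e^{-K}\pi(\vartheta)$ on this subset.

Join the two points within this subset by a shortest chain with steps of length at most $\rho$. Nonconsecutive points are more than $\rho$ apart, so the chain has at most $N^C$ steps. By invariance, $\bar h$ takes the same value $a$ at every relabeling of $\hat\vartheta$. Cauchy–Schwarz, (16) and (17) give

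$$\pi(\vartheta)\big(\bar h(\vartheta)-a\big)^2\le N^Ce^K\mathcal E\qquad\text{for all }\vartheta\in\Theta.$$

**Integration.** Given $\gamma$, each $\eta_g$ is stochastically larger than a $\text{Beta}(1,N+G\alpha)$ variable, so $\Pi(\eta_g<N^{-2}\mid\gamma)=O(1/N)$. With the choice of $B$, this gives $\Pi(\Theta\mid\gamma)\ge1/2$ for every $\gamma$. Since $\Theta$ has bounded volume,

$$\tfrac12\operatorname{Var}_\Pi(h)\le\mathbb E_\Pi\big[(h-a)^2\mathbf 1_\Theta\big]=\int_\Theta\pi(\vartheta)\big[V(\vartheta)+(\bar h(\vartheta)-a)^2\big]\,d\vartheta\le N^Ce^K\mathcal E.\qquad■$$
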